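# Local vs. Global Interpretability at Every Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Amir and Katz (2024) showed that selecting a smallest sufficient set of features is harder globally than locally for linear models, and easier globally than locally for decision trees and neural networks. Their sets must never err. We determine how the comparison changes when a set may err with any fixed probability 0 < ε < 1/2.

For exact minimization, all three gaps close. For free binary decision diagrams (FBDDs) the gap reverses: the local problem is NP-complete and the global one is NP^PP-complete.

For approximation, a wider gap appears. Allow a factor α in size and a factor β in error. Global selection then takes randomized polynomial time for every model, including neural networks, whenever 1/α + 1/β ≤ 1. Under the Small Set Expansion Hypothesis, every pair beyond this curve with βε < 1/2 is NP-hard for FBDDs and neural networks. Local selection is NP-hard on both sides of the curve, already for decision trees.

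## 1 Introduction

A sufficient reason is a set of features whose values determine a prediction. It is *local* if it does so for one input and *global* if it does so for all inputs. Following Barceló et al. (2020), Bassan, Amir and Katz (2024) compared the two notions by the complexity of finding a smallest such set. Their analysis rests on a uniqueness theorem: the only minimal global sufficient reason is the set of all features on which the model depends.

That set is often too large to explain anything, so later work permits errors. Bassan, Huang and Katz (2026) approximate the smallest size under empirical product distributions, with a ratio that depends on the dataset size and a curvature parameter. Koriche and Bounia (2026) handle product distributions with full support, in time exponential in the explanation size. These results leave open what polynomial time can achieve, even under the uniform distribution.

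**Our contributions.** We answer this for the three model classes of the 2024 paper: Perceptrons, FBDDs and multi-layer perceptrons (MLPs).

1. **Exact selection.** We classify the local and global problems for every fixed ε ∈ (0, 1/2). None of the separations at ε = 0 persists.
2. **Approximate selection.** We determine which size and error factors (α, β) are achievable. For global selection in FBDDs and MLPs, the boundary is 1/α + 1/β = 1. Only the hardness beyond this boundary needs the Small Set Expansion Hypothesis.
3. **Two stronger bounds.** Kozachinskiy (2023) proved local inapproximability for decision trees assuming that SAT has no quasi-polynomial algorithm. We prove NP-hardness. Koriche and Bounia find k features with error within η of the best in time polynomial in (ck/η)^k and n, where c is the alphabet size. We obtain (24/η)^k · poly(n, 1/η).

We also correct two entries of the 2024 classification whose proofs cover decision trees but not general FBDDs. The main text gives statements and sketches, and the appendix gives complete proofs.

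## 2 Preliminaries

**Complexity Classes.** PP consists of the problems that compare a #P count with a threshold, and NP^PP is NP with a PP oracle. The Small Set Expansion Hypothesis (SSEH) is due to Raghavendra and Steurer (2010). We use it only through a theorem of Manurangsi, stated in Appendix D. A search problem is *tractable* if a randomized polynomial-time algorithm solves it with probability at least 2/3.

**Setting.** A model computes f : {0,1}ⁿ → {−1,1}. Inputs are uniform unless stated otherwise. When we multiply variables, we read a bit b as the sign (−1)^b.

A Perceptron thresholds w·x + b, with rational coefficients written in binary. An FBDD is a decision diagram that reads each feature at most once per path. Decision trees are a special case. MLPs have ReLU activations and a threshold output. Every Boolean circuit, and hence every FBDD, can be converted to an equivalent MLP in polynomial time (Barceló et al., 2020).

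## 3 Local and Global Explanation Forms with Error

**Sufficiency up to an error.** Let (x_S; z) agree with x on S and with z elsewhere. The local and global errors of S are

$$\mathrm{err}_x(S)=\Pr_z[f(x_S;z)\ne f(x)],\qquad \mathrm{err}(S)=\mathbb E_x\,\mathrm{err}_x(S).$$

These are one minus the completion counts computed by the queries CC and G-CC of Bassan et al. (2024). Write opt_ε for the smallest size of a set with error at most ε, local or global according to context.

> **ε-MSR (Minimum Sufficient Reason)**
> **Input:** Model f, input x, integer k.
> **Output:** Whether opt_ε ≤ k.

> **(α, β)-approximate ε-MSR**
> **Input:** Model f, input x.
> **Output:** An *(α, β)-solution*: a set of size at most α·opt_ε and error at most βε.

The global versions, written ε-G-MSR, omit x and use err. The original queries MSR and G-MSR are the case ε = 0.

## 4 Properties of Global Explanations with Error

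Let W_f(S) = E[(E[f | x_S])²]. Given x_S, the values f(x) and f(x_S; z) are independent and identically distributed. With Parseval's identity, this gives the standard formula

$$\mathrm{err}(S)=\tfrac12\bigl(1-W_f(S)\bigr)=\tfrac12\sum_{T\not\subseteq S}\hat f(T)^2. \tag{1}$$

Hence err is at most 1/2, non-increasing and submodular (see also Blais et al., 2018; Bassan et al., 2026):

$$\mathrm{err}(A\cup B)+\mathrm{err}(A\cap B)\le \mathrm{err}(A)+\mathrm{err}(B). \tag{2}$$

### 4.1 Uniqueness at Every Price

Smallest sets of error at most ε need not be unique. Uniqueness returns when each feature is charged a price.

**Theorem 1.** *For every λ ≥ 0, the function err(S) + λ|S| has a unique inclusion-minimal minimizer S_λ, and S_μ ⊆ S_λ whenever λ ≤ μ. For every ε ≥ 0 and all α, β ≥ 1 with 1/α + 1/β ≤ 1, some S_λ is a global (α, β)-solution.*

The case λ = 0 is the uniqueness theorem of Bassan et al. (2024). Since the sets are nested, one ranking of the features serves all error levels at once.

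### 4.2 Optimal Sets in Linear Models

**Proposition 1.** *For a Perceptron, the k features with largest |w_i| minimize err among sets of size at most k.*

## 5 The Computational Complexity of Interpretation with Error

**Theorem 2 (Main).** *Fix a rational ε ∈ (0, 1/2).*

*(a) The complexities of ε-MSR and ε-G-MSR are those in the last two columns of Table 1.*

*(b) Fix rationals α, β ≥ 1 with βε < 1/2, and assume NP ⊄ BPP. The tractability of finding an (α, β)-solution is given by Table 2.*

If βε ≥ 1/2, the empty set is always a global solution, by (1).

**Table 1.** Exact selection. Bold entries are proved here. PP-hardness is under Turing reductions.

| Model | Local, ε = 0 | Global, ε = 0 | Local, ε > 0 | Global, ε > 0 |
|---|---|---|---|---|
| Perceptrons | PTIME | coNP-C | **PP-C** | **PP-C** |
| Decision trees | NP-C | PTIME | NP-C | **NP-C** |
| FBDDs | NP-C | **in coRP** | NP-C | **NP^PP-C** |
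| MLPs | Σ₂ᴾ-C | coNP-C | NP^PP-C | **NP^PP-C** |

**Table 2.** When approximate selection is tractable.

| Model | Local | Global |
|---|---|---|
| Perceptrons | iff β > 1 | iff β > 1 |
| Decision trees | never | if 1/α + 1/β ≤ 1 |
| FBDDs and MLPs | never | iff 1/α + 1/β ≤ 1 ("only if" under SSEH) |

Theorem 2 follows from Propositions 2, 4–6, 8 and 9.

### 5.1 The Locally Interpretable Case

For FBDDs, any fixed positive error makes exact global selection harder than exact local selection, unless NP = NP^PP.

**Proposition 2.** *For FBDDs, ε-G-MSR is NP^PP-complete, whereas ε-MSR is NP-complete. Moreover, G-CC is #P-hard.*

*Proof Sketch.* A parity of more features than the budget acts as a coin that no explanation can observe. We use it to choose between two diagrams with different variable orders. The square in W_f then counts their common accepting inputs, which encode the solutions of a CNF formula. The selected set encodes an existential guess. See Appendix B.

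Bassan et al. (2024) list G-CC and G-MSR for FBDDs as PTIME. Their algorithms enumerate pairs of paths, and an FBDD can have exponentially many paths. By Proposition 2, the G-CC entry fails unless #P ⊆ FP. The G-MSR entry amounts to derandomizing FBDD equivalence, which to our knowledge is open.

**Proposition 3.** *For FBDDs, G-MSR at ε = 0 is in coRP. It is in PTIME if and only if FBDD equivalence is.*

### 5.2 The Globally Interpretable Case

**Proposition 4.** *Fix rationals α, β ≥ 1 with 1/α + 1/β ≤ 1. Given query access to any f, a global (α, β)-solution can be found with probability 1 − δ in time poly(n, 1/ε, log(1/δ)).*

Write α = a/b with a, b positive integers, and set σ = 1/(a(αn + 1)).

> **Algorithm 1: Approximate Global Sufficient Reason**
> For k = 0, 1, …, n:
> 1. Let g_k(S) = |S|/(⌊αk⌋ + 1) + err(S)/(βε).
> 2. Find S with g_k(S) ≤ min g_k + σ/3.
> 3. Estimate g_k(S) within σ/4. If the estimate is at most 1 − σ/3, return S.

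*Proof Sketch.* Each g_k is submodular and can be minimized from samples. Integrality of |S| leaves room for the sampling error even on the boundary curve. See Appendix C.

The next proposition shows that this guarantee is optimal at every point of the curve.

**Proposition 5.** *Assume SSEH. If 1/α + 1/β > 1 and βε < 1/2, then finding a global (α, β)-solution is NP-hard for FBDDs and for MLPs.*

*Proof Sketch.* We take a tensor power of a hard biclique instance. For any dyadic p ∈ (0,1), this gives a hypergraph of one of two kinds. In the first, about a p fraction of the vertices contains about a p fraction of the hyperedges. In the second, every set that omits a small constant fraction of the vertices contains almost no hyperedges. The model computes the parity of a randomly addressed hyperedge. See Appendix D.

Locally, no comparable guarantee exists.

**Proposition 6.** *For every fixed γ ∈ (0, 1/2), given a decision tree and an input x, it is NP-hard to distinguish between:*

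- *some S with |S| ≤ n^γ has err_x(S) ≤ γ;*
- *every S with |S| ≤ n − n^γ has err_x(S) ≥ 1 − γ.*

*Hence finding a local (α, β)-solution is NP-hard for decision trees, FBDDs and MLPs whenever βε < 1.*

When the size budget is strict, a priced minimizer reduces the global search to O(k/η) candidate features.

**Proposition 7.** *Given query access to f, an integer 1 ≤ k ≤ n and η ∈ (0,1), a randomized algorithm finds, in time (24/η)^k · poly(n, 1/η), a set of at most k features whose global error is within η of the best such set.*

Propositions 4 and 7 also hold for any number of classes and any efficiently samplable product distribution, with no dependence on alphabet size (Appendix C).

### 5.3 The Equally Difficult Case

**Proposition 8.** *For Perceptrons, ε-MSR and ε-G-MSR are PP-complete under Turing reductions. In both settings, finding an (α, 1)-solution is #P-hard for every α, and finding a (1, β)-solution is tractable for every β > 1.*

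**Proposition 9.** *Both ε-MSR and ε-G-MSR are NP-complete for decision trees and NP^PP-complete for MLPs.*

## 6 Related Work

The local claims of Proposition 9 are known. For fixed ε ∈ (0, 1/2), ε-MSR is NP-complete for decision trees (Arenas et al., 2022) and NP^PP-complete for Boolean circuits (Wäldchen et al., 2021). For local explanations of linear models, Subercaseaux et al. (2025) gave the optimal feature order, a sampling algorithm, and hardness when the error threshold is part of the input. Proposition 8 adds hardness at each fixed threshold and the global case.

Proposition 6 builds on the encoding of Wäldchen et al. and on the addressing and padding of Kozachinskiy (2023). We replace his amplification step with a code that resists bit fixing, an idea of Chor et al. (1985).

The closest global results are those of Bassan et al. (2026) and Koriche and Bounia (2026). Our upper bounds adapt established techniques. Nested minimizers go back to Topkis (1978). The curve 1/α + 1/β = 1 appears as an upper bound for unbalanced graph cuts (Hayrapetyan et al., 2005). Blais et al. (2018) minimize penalized set-influence to test juntas, losing constant factors in both size and distance, and Iyer et al. (2021) give related additive guarantees. Our minimization routine follows Hazan and Kale (2012).

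The matching lower bound starts from Manurangsi (2017). The encoding of a formula by two differently ordered diagrams is classical (Fortune et al., 1978).

## 7 Conclusion

The known separations between exact local and global selection are specific to zero error. With positive error, the advantage of global explanations lies in approximation, and under SSEH the curve 1/α + 1/β = 1 describes it exactly for FBDDs and MLPs. We have not shown that the curve is optimal for decision trees, because our reduction uses long parities. Removing SSEH also remains open.

---

# Appendix

Appendix A proves the results of Section 4. Appendix B proves Propositions 2, 3 and 9, and Appendix C proves Propositions 4 and 7. Appendices D, E and F prove Propositions 5, 6 and 8.

## A Proofs of Theorem 1 and Proposition 1

**Theorem 1.** Write h_λ(S) = err(S) + λ|S|. Let λ ≤ μ, and let A and B be inclusion-minimal minimizers of h_λ and h_μ. By (2),

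$$h_\lambda(A\cup B)+h_\mu(A\cap B)\le h_\lambda(A)+h_\mu(B)-(\mu-\lambda)|B\setminus A|.$$

Since h_λ(A∪B) ≥ h_λ(A), the set A∩B minimizes h_μ. Minimality of B gives B ⊆ A. Taking λ = μ gives uniqueness.

For the last claim, take λ = 0 if ε = 0. If opt_ε = 0, take λ = 1, for which S_λ = ∅. Otherwise let k = opt_ε and λ = βε/(αk). Comparison with an optimal set gives

$$\mathrm{err}(S_\lambda)+\lambda|S_\lambda|\le\varepsilon+\beta\varepsilon/\alpha\le\beta\varepsilon .$$

So err(S_λ) ≤ βε and |S_λ| ≤ βε/λ = αk. ∎

**Proposition 1.** Negating a feature preserves err, so assume w ≥ 0. Let i, j ∉ S with w_i ≥ w_j. Fix x_S and put φ(a,b) = E[f | x_S, x_i = a, x_j = b]. This is a non-decreasing function of w_i a + w_j b. Hence D = φ(1,1) − φ(0,0) and D′ = φ(1,0) − φ(0,1) are non-negative.

Let m = E[f | x_S]. Revealing x_i moves this mean to m ± (D + D′)/4, and revealing x_j moves it to m ± (D − D′)/4. Therefore

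$$W_f(S\cup\{i\})-W_f(S\cup\{j\})=\mathbb E[DD']/4\ge0 .$$

Repeated exchanges and the monotonicity of err prove the claim. ∎

## B Proofs of Propositions 2, 3 and 9

Put ρ = 1 − 2ε ∈ (0,1). By (1), err(S) ≤ ε if and only if W_f(S) ≥ ρ.

**Membership.** For any of our models, ε-G-MSR is in NP^PP: guess S and make one PP query.

For a tree, err(S) is a sum over ordered pairs of differently labelled leaves. Each term is the probability that x reaches the first leaf and (x_S; z) reaches the second. This event is a conjunction of literals, so err(S) is computable in polynomial time and the problem is in NP.

For an FBDD, err_x(S) is computable in polynomial time (Barceló et al., 2020). So ε-MSR is in NP, and it inherits NP-hardness from trees.

**Lemma 1.** *Let the variables of h be divided into a set Q of cheap variables, a set of costly variables and a set of hidden variables. Given k, let K = |Q| + k(|Q| + 1). Form f by replacing each costly variable with the parity of |Q| + 1 fresh features, and each hidden variable with the parity of K + 1 fresh features. Then*

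$$\max_{|S|\le K}W_f(S)=\max_{I}W_h(Q\cup I),$$

*where I ranges over sets of at most k costly variables.*

*Proof.* Given x_S, the parities of the groups not contained in S are independent and uniform. So W_f(S) = W_h(S′), where S′ consists of S∩Q and the variables whose groups lie in S. A set of size at most K contains no hidden group and at most k costly groups. Monotonicity gives "≤". Taking Q together with the groups of I gives "≥". ∎

The substitution turns an FBDD into an FBDD of polynomial size, since each node can be replaced by a width-two parity diagram.

**Hardness for FBDDs and MLPs.** Consider a CNF formula φ(a,z), with a ∈ {0,1}^r and z ∈ {0,1}^s, and an integer 1 ≤ J ≤ 2^s. Let #φ(a) be the number of satisfying z. Deciding whether some a has #φ(a) ≥ J is NP^PP-hard. This is E-MAJSAT (Littman et al., 1998) after a parsimonious conversion to CNF.

Introduce a separate copy variable for each occurrence of a variable in φ. The originals and the copies, N variables in all, are cheap. Define two 0/1 functions of them:

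- C = 1 if every copy equals its original.
- D = 1 if every clause is satisfied by its own copies.

Add costly variables u_{i,0}, u_{i,1} for i ≤ r, and hidden signs ξ, ξ′. Define

$$h_0=\begin{cases}\prod_{i\le r}u_{i,a_i}&\text{if }(\xi=1,\ C=1)\text{ or }(\xi=-1,\ D=1),\\ \xi'&\text{otherwise.}\end{cases}$$

This function has a polynomial-size FBDD, which reads ξ first. If ξ = 1, it reads each original followed by its copies. If ξ = −1, it reads a and then the copies, clause by clause. Both branches read u_{i,a_i} immediately after a_i and remember the running product. A failed check leads to ξ′.

Let Q₀ be the set of these N cheap variables, and let I_a = {u_{i,a_i} : i ≤ r}. Given Q₀ and a set I of costly variables, the conditional mean of h₀ has absolute value (C + D)/2 if I_a ⊆ I, and is 0 otherwise. Thus, for |I| ≤ r, we have W_{h₀}(Q₀∪I) = 0 unless I = I_a for some a. In that case a is unique, and summing over z and the copies gives

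$$2^{N+2}\,W_{h_0}(Q_0\cup I_a)=\sum(C+D)^2=B+2\,\#\varphi(a), \tag{3}$$

where

$$B=2^s+2^s\prod_{\text{clauses }\kappa}\bigl(2^{|\kappa|}-1\bigr).$$

With r = 0, equations (1) and (3) show that G-CC is #P-hard.

It remains to move the threshold to ρ. Let τ = B + 2J, so that 1 ≤ τ ≤ 2^{N+2}. Fix a constant j with 2^{−j} ≤ min(ρ, 1 − ρ), and put m = N + 2 + j and c = ⌈ρ2^m⌉ − τ. Then c ≥ 0 and c + 2^{N+2} ≤ 2^m.

Add m cheap bits encoding an integer y, and let Q be the set of all cheap variables. Define

$$h=\begin{cases}1&y<c,\\ h_0&c\le y<c+2^{N+2},\\ \xi'&\text{otherwise.}\end{cases}$$

An FBDD makes these comparisons with O(m) nodes. We have

$$2^mW_h(Q\cup I)=c+2^{N+2}W_{h_0}(Q_0\cup I),$$

which is an integer when |I| ≤ r. By (3), it is at least ρ2^m exactly when I = I_a and #φ(a) ≥ J. Lemma 1 with k = r completes the reduction. Converting the FBDD gives hardness for MLPs.

**Hardness for trees.** Take a Clique instance with edge set E and k ≥ 3. Let t = k(k−1)/2. Choose m = O(log(|E| + k)) such that c = ⌈ρ2^m⌉ − t satisfies 0 ≤ c ≤ 2^m − |E|. Add isolated edges until there are 2^m − c edges. This creates no k-clique.

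Use a set Q of m cheap address bits and one costly variable u_v per vertex. On c addresses let h = 1. Assign the other addresses bijectively to the edges, and let h = u_v u_{v′} on the address of vv′. Then

$$W_h(Q\cup I)=\frac{c+\#\{\text{edges inside }I\}}{2^m}.$$

For |I| ≤ k, this is at least ρ exactly when I is a k-clique. The function produced by Lemma 1 has a tree of depth 3m + 2, hence of polynomial size. This completes Propositions 2 and 9. ∎

**Proposition 3.** At ε = 0, the optimum is the number of features i for which f|_{x_i=0} and f|_{x_i=1} differ. Both restrictions are FBDDs, so n equivalence tests suffice. The randomized polynomial-time test of Blum et al. (1980) never rejects equivalent FBDDs, and it rejects inequivalent ones with high probability. Hence G-MSR is in coRP.

Conversely, let F and G be FBDDs on x₁, …, x_n, and take fresh features x₀, y, y′. If y′ = 1, output the conjunction of x₀, …, x_n. Otherwise output F or G according to y. This FBDD always depends on x₀, …, x_n and y′. It depends on y exactly when F and G differ. So opt₀ ≤ n + 2 if and only if F and G are equivalent. ∎

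## C Proofs of Propositions 4 and 7

**Lemma 2.** *Let g be submodular, and suppose that we can sample unbiased estimates of g(S) lying in [0, M]. Then a set with g(S) ≤ min g + η can be found with probability 1 − δ in time poly(n, M/η, log(1/δ)).*

*Proof.* For y ∈ [0,1]ⁿ, let G(y) = E_θ g({i : y_i > θ}), with θ uniform in [0,1). This function is convex and has minimum min g (Lovász, 1983). To obtain a subgradient, sort the coordinates of y in decreasing order and take differences of g on consecutive prefixes. So n + 1 samples give an unbiased subgradient estimate v with ‖v‖² ≤ nM².

Start from y₁ = 0, and let y_{t+1} be the projection of y_t − γv_t onto the cube, where γ = 1/(M√T). For a minimizer y*,

$$\mathbb E\|y_{t+1}-y^*\|^2\le \mathbb E\|y_t-y^*\|^2-2\gamma\,\mathbb E[G(y_t)-G(y^*)]+\gamma^2nM^2 .$$

Sum over t ≤ T. For uniform t and θ, the set {i : (y_t)_i > θ} has expected excess at most nM/√T. Choose T so that this is at most η/4. By Markov's inequality, the excess is at most η/2 with probability at least 1/2. Repeat O(log(1/δ)) times, estimate each value within η/4, and return the best set. ∎

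**Proposition 4.** Each g_k is submodular by (2). Two queries give an unbiased estimate of g_k(S) in [0, n + 1/(βε)]. Lemma 2 and Hoeffding's inequality therefore implement all steps of Algorithm 1 in the stated time, with total failure probability at most δ. Assume that all steps succeed.

Let k = opt_ε and K = ⌊αk⌋ + 1. Then K − αk ≥ 1/b and K ≤ αn + 1, so

$$\min g_k\le\frac kK+\frac1\beta\le1-\frac{K-\alpha k}{\alpha K}\le1-\sigma .$$

In this round the estimate is at most 1 − σ + σ/3 + σ/4 < 1 − σ/3. So the algorithm stops in some round k′ ≤ opt_ε. Its output satisfies g_{k′}(S) ≤ 1 − σ/3 + σ/4 < 1. Both terms of g_{k′} are non-negative, so |S| ≤ ⌊αk′⌋ and err(S) < βε. ∎

**Proposition 7.** Put ζ = η/4 and λ = ζ/k. By Lemma 2, find a set P that minimizes err(S) + λ|S| within ζ. Comparison with the empty set gives λ|P| ≤ 1 + ζ, so |P| ≤ 2k/ζ.

Let S* be a best set of size at most k. Comparison with P∪S* gives err(P) − err(P∪S*) ≤ λk + ζ = 2ζ. By (2), err(P∩S*) ≤ err(S*) + 2ζ.

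The set P has at most (2e/ζ)^k ≤ (24/η)^k subsets of size at most k. Estimate the error of each within ζ and return the best. Its error is at most err(S*) + 4ζ. ∎

**Other product distributions.** Both proofs use only sampling, the bounds 0 ≤ err ≤ 1, and (2). Let Σ_T f_{c,T} be the orthogonal Efron–Stein decomposition of the indicator of class c. Then err(S) = Σ_c Σ_{T⊄S} ‖f_{c,T}‖², so (2) still holds.

## D Proof of Proposition 5

**Theorem (Manurangsi, 2017, Lemma 9).** *Assume SSEH. For every δ > 0, given a bipartite graph with sides L and R of size N, it is NP-hard to distinguish between:*

- *Yes: the graph contains a biclique with (1/2 − δ)N vertices on each side.*
- *No: the graph contains no biclique with δN vertices on each side.*

**Constants.** Since 1/α + 1/β > 1, there is a dyadic p = j/2^t with 1 − 1/β < p < 1/α. Since βε < 1/2 and β(1 − p) < 1, there are rationals μ₁, μ₂ with

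$$2\beta\varepsilon<\mu_1<\mu_2<\min\{1,\ 2\varepsilon/(1-p)\}.$$

Choose η > 0 so small that

$$\mu_1(1-\eta)>2\beta\varepsilon,\qquad \mu_2(1-p+\eta)\le2\varepsilon,\qquad \alpha(p+2\eta)\le1-\eta. \tag{4}$$

Apply the theorem with δ = η/t. We may assume that N exceeds any given constant.

**The model.** Let V = L^t. For r ∈ R^t, define

$$E_r=\{\ell\in V:\ \ell_i\text{ is not adjacent to }r_i\text{ for every }i\}.$$

Take the least m with N^t/2^m ≤ μ₂ − μ₁, and an integer q such that μ = qN^t/2^m lies in [μ₁, μ₂]. Then m = O(log N), so m ≤ ηN^t.

The model has m address bits and one feature for each element of V. Each r receives q addresses, on which the model outputs the parity of the features in E_r. On the remaining addresses it outputs 1. This is a polynomial-size FBDD. By (1) and monotonicity,

$$\mathrm{err}(S)\ge\frac\mu2\Pr_r[E_r\not\subseteq S], \tag{5}$$

with equality when S contains all address bits.

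**Yes instances.** Take a biclique (A, B) whose sides have densities in [1/2 − δ, 1/2]. Let U ⊆ {0,1}^t consist of the j strings of largest binary value. This set is upward closed and has density p. Put

$$Z=\{\ell:(\mathbf 1[\ell_i\notin A])_{i\le t}\in U\},\qquad Y=\{r:(\mathbf 1[r_i\in B])_{i\le t}\in U\}.$$

In each definition the t bits are independent, with means within δ of 1/2. So Z and Y have densities within tδ = η of p.

If ℓ ∈ E_r and r_i ∈ B, then ℓ_i ∉ A. Since U is upward closed, E_r ⊆ Z for every r ∈ Y. By (4) and (5), the set Z together with the address bits has error at most μ(1 − p + η)/2 ≤ ε. Thus opt_ε ≤ (p + 2η)N^t, and every (α, β)-solution has size at most (1 − η)N^t.

**No instances.** We claim that for each s ≥ 1, any X ⊆ L^s and Y ⊆ R^s of densities at least sδ contain a pair that is non-adjacent in every coordinate. For s = 1 this is the No condition.

For s > 1, call a first coordinate *heavy* if its fibre has density at least (s − 1)δ. At least a δ fraction of first coordinates is heavy for X, since otherwise X has density below δ + (s − 1)δ. The same holds for Y. Choose non-adjacent heavy coordinates and apply induction to their fibres. This proves the claim.

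Now let |S| ≤ (1 − η)N^t. Apply the claim with s = t to X = V∖S and Y = {r : E_r ⊆ S}. These sets contain no such pair, and X has density at least η. So Y has density below η. By (4) and (5), err(S) ≥ μ(1 − η)/2 > βε. Hence every (α, β)-solution has size above (1 − η)N^t.

The size of any solution thus separates the two cases. Converting the FBDD gives the result for MLPs. ∎

## E Proof of Proposition 6

The PCP theorem (Arora et al., 1998), with a constant number of repetitions, gives the following NP-hard problem. The input is a list of constraints C_ω, for ω ∈ {0,1}^r, each on at most q Boolean variables, where q depends only on γ. Either some assignment satisfies all constraints, or none satisfies more than a γ/2 fraction.

Let d = 6r. By duplicating constraints, assume exp(−d/128) ≤ γ/2. Fix a constant ℓ with q2^{−ℓ} ≤ γ/2.

**A code.** Construct an r × d matrix A over GF(2) one row at a time. Each row is chosen at Hamming distance more than d/4 from the span of the earlier rows. At most 2^{r+H(1/4)d} < 2^d vectors are excluded, because the binary entropy satisfies H(1/4) < 5/6. Exhaustive search takes time 2^{O(r)}, which is polynomial in the input size.

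Every non-trivial combination of rows has weight above d/4, so deleting at most d/4 columns leaves rank r. Hence Ay is uniform whenever at most d/4 bits of y are fixed and the others are uniform.

**The tree.** Represent each variable of the constraints by the conjunction of its own block of ℓ features. The tree g first reads y ∈ {0,1}^d and rejects if y has fewer than 7d/16 zeros. Otherwise it evaluates C_{Ay}. It has at most 2^{d+qℓ} leaves.

Let n₀ be the number of features of g. Add fresh features until there are n = ⌈(n₀ + ℓ)^{1/γ}⌉ in total. Let f accept if g accepts or all fresh features equal 1. This is a polynomial-size tree, and it accepts x = (1, …, 1).

**Yes instances.** Let S consist of the blocks of the true variables in a satisfying assignment. Then |S| ≤ n₀ ≤ n^γ. By Hoeffding's inequality, the test on y fails with probability at most exp(−d/128). Some false variable of the chosen constraint evaluates to true with probability at most q2^{−ℓ}. So err_x(S) ≤ γ.

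**No instances.** Let S be any set, with its features fixed to 1. There are two cases.

- If S contains more than d/4 bits of y, the expected number of zeros is below 3d/8. By Hoeffding's inequality, the test passes with probability at most exp(−d/128) ≤ γ/2.
- Otherwise Ay is uniform and independent of the blocks, so C_{Ay} holds with probability at most γ/2.

In both cases g accepts with probability at most γ/2. If also |S| ≤ n − n^γ, then at least ℓ fresh features are free. So f accepts with probability at most γ/2 + 2^{−ℓ} ≤ γ, which means err_x(S) ≥ 1 − γ.

**Approximation.** Take γ < min(ε, 1 − βε). For large n, every (α, β)-solution of a Yes instance has size at most αn^γ ≤ n − n^γ. Every solution of a No instance has size above n − n^γ. ∎

## F Proof of Proposition 8

**Upper bounds.** For each k, a best set S_k of size at most k can be computed in polynomial time. Globally, this is Proposition 1.

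Locally, we follow Subercaseaux et al. (2025) and give feature i the score s_i = f(x)w_i(2x_i − 1). Resampling outside S lowers the signed margin by Σ_{i∉S} s_i B_i, where the B_i are independent fair bits. By coupling, the error does not increase when we drop a non-positive score from S, add a positive score, or exchange a score for a larger one. So S_k consists of the k largest positive scores, or all positive scores if there are fewer.

Testing whether S_k has error at most ε compares a #P count with a threshold, so both problems are in PP. For β > 1, estimate the errors of S₀, …, S_n within (β − 1)ε/2. The first set whose estimate is at most (β + 1)ε/2 is a (1, β)-solution.

**Lemma 3.** *Fix an algebraic number p ∈ (0, 1/2). Deciding whether a Perceptron's acceptance probability P is at most p is #P-hard under Turing reductions. This holds even when P ≤ 1/2 and the all-ones input is rejected.*

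*Proof.* Given positive integers a₁, …, a_n and 0 ≤ T < M := 1 + Σa_i, computing q = Pr[a·x ≤ T] is the #P-hard problem #Knapsack. By binary search, it suffices to decide whether q < τ, where τ = (j + 1/2)/2ⁿ for an integer 0 ≤ j < 2ⁿ. Note that |q − τ| ≥ 2^{−n−1}.

Let N = 2^m with m = 2n + O(1), where the constant is large enough in terms of p. Let Y be the sum of two uniform m-bit integers. For 0 ≤ i ≤ 2N − 2, write

$$\nu(i)=\Pr[Y=i]=\frac{\min(i+1,\,2N-1-i)}{N^2},\qquad \Phi(i)=\Pr[Y<i].$$

Summing the shorter tail gives min(Φ(i), 1 − Φ(i)) ≤ (Nν(i))².

Let i₀ be the largest i with Φ(i) + τν(i) ≤ 2p, and put R = 2p − Φ(i₀) − τν(i₀). The function Φ + τν increases in steps of at most 1/N, so 0 ≤ R < 1/N. For large N we get p ≤ Φ(i₀) ≤ 2p. Hence ν(i₀) ≥ κ/N, where κ = √min(p, 1 − 2p).

Let i₁ be the largest i with Φ(i) ≤ R. Since Φ(i) = i(i+1)/(2N²) for i ≤ N, we have i₁ < √(2N). By the choice of m,

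$$0\le R-\Phi(i_1)<\nu(i_1)\le3N^{-3/2}<2^{-n-1}\nu(i_0). \tag{6}$$

Both indices can be found by binary search.

Add one more bit u, and let the Perceptron accept when

$$MY+a\cdot x\le(1-u)(Mi_0+T)+u(Mi_1-1).$$

This inequality is linear in the input bits. It holds with probability Φ(i₀) + qν(i₀) when u = 0, and with probability Φ(i₁) when u = 1. Therefore

$$2(P-p)=(q-\tau)\,\nu(i_0)-\bigl(R-\Phi(i_1)\bigr).$$

By (6), P ≤ p if and only if q < τ. Also P ≤ p + 1/(2N) ≤ 1/2. The all-ones input has u = 1 and Y = 2N − 2 ≥ i₁, so it is rejected. ∎

**Lower bounds.** For these Perceptrons and x = (1, …, 1), we have err_x(∅) = P and err(∅) = 2P(1 − P). The latter is increasing on [0, 1/2]. Apply Lemma 3 with p = ε in the local case and p = (1 − √(1 − 2ε))/2 in the global case. In both cases it is #P-hard, and hence PP-hard under Turing reductions, to decide whether opt_ε = 0.

Finally, an (α, 1)-solution is empty exactly when opt_ε = 0. So finding one is #P-hard for every α. ∎
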